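\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\imp}{\mathrm{imp}}
\DeclareMathOperator{\co}{co}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\sffamily Warm-Started Nonsmooth Implicit Differentiation:\\
Which Bilevel Algorithms Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hypergradient descent when the lower level is the fixed point of a piecewise smooth contraction. The usual algorithms warm start the lower-level solver and the linear system of implicit differentiation, and take a fixed number of steps on each. Near a kink, their hypergradient error does not vanish with the step size. Among the schemes that solve the linear system by relaxed fixed-point steps, we characterize those that converge nevertheless. They are exactly the \emph{balanced} ones, which average the iterates of the linear solver in proportion to its step sizes. Balanced schemes converge to conservative critical points with any number of inner steps, and a stochastic version does so with one sample per iteration. Every other scheme, including the standard last-iterate rule, diverges on a problem with a convex and coercive objective. The last-iterate rule also fails on typical problems: for almost every elastic net dataset, it cannot converge to a nondegenerate minimizer on a kink curve, whether it takes one step on the linear system or any large fixed number.
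\end{abstract}

\section{Introduction}

This paper concerns the bilevel problem
\begin{equation}\label{eq:bilevel}
\min_\lambda f(\lambda):=E(w(\lambda),\lambda),\qquad w(\lambda)=\Phi(w(\lambda),\lambda),
\end{equation}
where $\Phi(\cdot,\lambda)$ is a contraction and $\Phi$ is only piecewise smooth. The model example is the tuning of the elastic net, with $\Phi$ a soft-thresholding step and $E$ a validation loss. Grazzi, Pontil and Salzo \cite{GPS} gave rates for approximating a generalized derivative of $f$ at a fixed $\lambda$. They left open whether the bilevel algorithms built on such approximations converge, even asymptotically.

Approximate implicit differentiation (AID) computes the hypergradient from the solution of a linear system, the \emph{adjoint} system. For smooth problems the standard algorithms use \emph{warm start}: both inner solvers resume where they stopped at the previous outer iteration. Their targets move slowly, so their errors tend to zero, and a fixed number of inner steps is enough.

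This argument breaks down at a kink. When the minimizer lies on one, the outer iterates cross it every few steps, and at each crossing the solution of the adjoint system jumps by an amount that does not depend on the step size. The hypergradient is then inaccurate on a positive fraction of all iterations. Convergence depends on whether these errors cancel, and we determine when they do.

\paragraph{Contributions}
We work in the setting of \cite{GPS}.
\begin{itemize}
\item We prove that \emph{balanced} schemes converge for any number of inner steps (Theorem~\ref{th:main}), and that no other choice of output weights does (Theorem~\ref{th:converse}). Balancing adds no derivative evaluations. Together these results answer the asymptotic question of \cite{GPS} for warm-started AID with fixed-point steps.
\item Accumulation points of balanced schemes are critical for the conservative derivative $D^{\fix}$, and Clarke critical at simple kinks. At a nondegenerate minimizer on a simple kink, the error is of the order of the step size (Theorem~\ref{th:rate}). Where two kinks meet, Clarke criticality can fail (Proposition~\ref{pr:trap}).
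\item We prove almost sure convergence of a stochastic scheme that uses one sample per iteration. It covers the composite problems of \cite{GPS} (Theorem~\ref{th:stoch}).
\item We show that the last-iterate rule misses nonsmooth minimizers of almost every elastic net problem that has them on a kink curve, in the nondegenerate sense defined below (Theorem~\ref{th:enet}).
\end{itemize}

\paragraph{Related Work}
For smooth problems, warm-started AID with the last iterate is analyzed in \cite{JYL,JLLY,AM}. The simultaneous updates of one-shot optimization \cite{Gri} and of SOBA \cite{DAVM} are balanced, in our terminology. In the smooth case the distinction has no effect on the limit.

For nonsmooth problems, conservative derivatives of fixed points were constructed in \cite{BLPS,BPV}, building on \cite{BP}. Descent with exact implicit derivatives is treated in \cite{BLPS}. The theory of inexact subgradient methods \cite{BLMP} gives approximate criticality when the errors are small. Rates for linearly constrained lower levels, solved to a prescribed accuracy, appear in \cite{KPWZS,KTZLH}. Closest in aim is \cite{SV}, which proves convergence of single-loop methods for nonsmooth bilevel problems using tracking estimates. Our results concern the regime in which the adjoint iterate does not track its target.

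We use the differential inclusion method \cite{BHS,DDKL}, the stratification argument of \cite{BDLS}, and a stability argument of the kind in \cite{JL}. Our use of the S-lemma comes from absolute stability theory \cite{MR}. That fast hidden dynamics can alter a sliding motion is familiar in control \cite{Utk}.

\section{Preliminaries}

\paragraph{Notation}
Norms are Euclidean or operator norms, $\co$ is the convex hull, $x_+=\max(x,0)$, and $\partial f$ is the Clarke subdifferential. Definable refers to a fixed o-minimal structure \cite{vdD}. A continuous map $F$ is a \emph{selection} of the \emph{pieces} $F_1,\dots,F_r$ if at each point it agrees with at least one of them. Those pieces are \emph{active} there, and $D_F$ is the convex hull of their Jacobians. We write elements of $D_\Phi$ as $[A,B]$ and elements of $D_E$ as pairs of column vectors $(y,e)$. The first block always refers to $w$.

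\begin{assumption}\label{ass}
The set $O\subset\R^m$ is open. The maps $\Phi\colon\R^d\times O\to\R^d$ and $E\colon\R^d\times O\to\R$ are definable selections of finitely many definable $C^1$ pieces. There is $q\in(0,1)$ such that $\norm A\le q$ for every $[A,B]\in D_\Phi(w,\lambda)$ and every $(w,\lambda)$.
\end{assumption}

This assumption is in force throughout. It is that of \cite{GPS}, with $C^1$ in place of Lipschitz smooth. It makes $\Phi(\cdot,\lambda)$ a $q$-contraction and $w(\cdot)$ locally Lipschitz and definable. The maps $D_\Phi,D_E$ are locally bounded with closed graphs. We put $z(\lambda)=(w(\lambda),\lambda)$.

\subsection{Conservative Derivatives}

Following \cite{BPV,GPS}, let $D_w^{\fix}(\lambda)$ be the unique nonempty compact set $\mathcal X$ of matrices with
\[
\mathcal X=\{AX+B : X\in\mathcal X,\ [A,B]\in D_\Phi(z(\lambda))\}.
\]
It contains $D_w^{\imp}(\lambda)=\{(I-A)^{-1}B:[A,B]\in D_\Phi(z(\lambda))\}$. For $*\in\{\imp,\fix\}$ set
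\[
\G^*(\lambda)=\co\{X^\top y+e : X\in D^*_w(\lambda),\ (y,e)\in D_E(z(\lambda))\}.
\]
Then $\partial f\subset\G^{\imp}\subset\G^{\fix}$. All three equal $\{\nabla f\}$ where $\Phi$ and $E$ each have one active piece. We call $\lambda$ \emph{critical} if $0\in\G^{\fix}(\lambda)$. The lemmas of this section are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lm:sard}
The function $f$ takes finitely many values on critical points. For every Lipschitz curve $\mu$ in $O$ and almost every $\tau$, we have $(f\circ\mu)'(\tau)=g^\top\mu'(\tau)$ for all $g\in\G^{\fix}(\mu(\tau))$.
\end{lemma}

\subsection{Simple Kinks}

Suppose that at $z^*=z(\lambda^*)$ exactly one piece of $E$ is active, with gradient $(y,e)$. Suppose also that exactly two pieces $\Phi_0$ and $\Phi_1=\Phi_0+s\,b$ of $\Phi$ are active, and that
\[
\Phi=\Phi_0+s_+\,b\quad\text{near }z^*.
\]
Here the scalar function $s$ and the vector function $b$ are $C^1$, with $s(z^*)=0$ and $b(z^*)\ne0$. Write $\nabla s(z^*)=(a,c)$, and from now on write $b$ for $b(z^*)$. For $\sigma\in[0,1]$ put
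\begin{gather*}
[A(\sigma),B(\sigma)]=\Phi_0'(z^*)+\sigma b\,[a^\top,c^\top],\qquad v(\sigma)=(I-A(\sigma)^\top)^{-1}y,\\
g(\sigma)=e+B(\sigma)^\top v(\sigma),\qquad \nu=c+B(0)^\top(I-A(0)^\top)^{-1}a.
\end{gather*}

\begin{definition}
In this situation, $\lambda^*$ is a \emph{simple kink} if $\nu\neq0$. It is a \emph{valley point} if moreover $g(0)=-\theta_0\nu$ and $g(1)=\theta_1\nu$ with $\theta_0,\theta_1>0$.
\end{definition}

\begin{lemma}\label{lm:kink}
Let $\lambda^*$ be a simple kink.
\begin{enumerate}[\rm(i)]
\item Near $\lambda^*$ there is a $C^1$ function $\psi$ with $\psi(\lambda^*)=0$ and $\nabla\psi(\lambda^*)=\nu$, such that $s(z(\lambda))$ equals $\psi(\lambda)$ times a factor lying between two positive constants.
\item $\partial f(\lambda^*)=\{g(\sigma):\sigma\in[0,1]\}$. At a valley point, $b^\top v(0)>0$.
\end{enumerate}
\end{lemma}

The kink is thus the hypersurface $M=\{\psi=0\}$. At a valley point, $f|_M$ is stationary and $f$ grows linearly on both sides of $M$. Every local minimizer at a simple kink has this form with $\theta_0,\theta_1\ge0$.

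\section{Deterministic Warm-Started Implicit Differentiation}

\paragraph{Schemes}
A \emph{scheme} consists of integers $t,k\ge1$, relaxations $\beta_0,\dots,\beta_{k-1}\in(0,1]$, and real weights $\omega_0,\dots,\omega_k$ with sum one. Given $\lambda_0$, $w_{-1}$ and $v_{-1,k}$, a \emph{run} is generated by
\begin{equation}\label{eq:scheme}
\begin{array}{l}
\text{for }n=0,1,\dots\\
\left\lfloor\begin{array}{l}
w_n=\Phi(\cdot,\lambda_n)^{\circ t}(w_{n-1})\\[.5ex]
[A_n,B_n],\ (y_n,e_n)=\text{derivatives of active pieces of }\Phi,E\text{ at }(w_n,\lambda_n)\\[.5ex]
v_{n,0}=v_{n-1,k}\\[.5ex]
v_{n,j+1}=v_{n,j}+\beta_j(A_n^\top v_{n,j}+y_n-v_{n,j})\qquad(0\le j<k)\\[.5ex]
g_n=e_n+B_n^\top\sum_{j=0}^k\omega_jv_{n,j}\\[.5ex]
\lambda_{n+1}=\lambda_n-\alpha_ng_n.
\end{array}\right.
\end{array}
\end{equation}
The steps $\alpha_n$ are always positive and nonincreasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They are \emph{regular} if $\alpha_{n+1}/\alpha_n\to1$.

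The \emph{last-iterate} scheme has $\beta_j=1$ and $\omega=(0,\dots,0,1)$. It is the method AID-FP of \cite{GPS} with warm start.

\begin{definition}
A scheme is \emph{balanced} if $\omega_k=0$ and $\omega_j=\beta_j/\bar\beta$ for $j<k$, where $\bar\beta=\sum_{j<k}\beta_j$.
\end{definition}

One vector-Jacobian product returns both $A_n^\top v$ and $B_n^\top v$. A balanced scheme therefore uses $k$ products per iteration, and the last-iterate scheme uses $k+1$.

\paragraph{Why the weights matter}
Let $h$ be tangent to a kink at $\lambda$, and let $\dot w$ be the derivative of $w$ along the kink in the direction $h$. Every active piece satisfies $A\dot w+Bh=\dot w$. Hence, for every $v$,
\begin{equation}\label{eq:tangent}
h^\top(e+B^\top v)=(y^\top\dot w+e^\top h)-\dot w^\top(A^\top v+y-v).
\end{equation}
The first term is the derivative of $f$ along the kink. The second involves the residual of the adjoint system. With balanced weights the averaged residual is $(v_{n+1,0}-v_{n,0})/\bar\beta$, which telescopes over $n$. The last iterate has a smaller residual, but these residuals accumulate.

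\paragraph{Convergence Guarantees}
The results on balanced schemes are proved in Appendix~\ref{app:bal}, and the counterexamples in Appendix~\ref{app:counter}.

\begin{theorem}[Balanced schemes converge]\label{th:main}
Consider any balanced scheme.
\begin{enumerate}[\rm(i)]
\item If $(\lambda_n)$ stays in a compact subset of $O$, then $f(\lambda_n)$ converges and every accumulation point is critical.
\item In that case, every accumulation point that is a simple kink is Clarke critical.
\item Fix the initialization. Suppose that $\lambda_0$ lies in a connected component $U$ of $\{f<\ell\}$ whose closure is a compact subset of $O$. Then there is $\bar\alpha>0$ such that every run with $\alpha_0\le\bar\alpha$ stays in $U$.
\end{enumerate}
\end{theorem}

In particular, if $O=\R^m$ and $f$ is coercive, then (i) applies to all sufficiently small steps.

\begin{theorem}[No other scheme does]\label{th:converse}
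Consider any scheme that is not balanced, and any $q\in(0,1)$. There are two problems with $d=1$ and $O=\R^2$, in each of which $f$ is convex and coercive and its minimizer is the only critical point, such that for every initialization and all regular steps:
\begin{enumerate}[\rm(i)]
\item in the first, $(\lambda_n)$ is bounded and none of its accumulation points is critical;
\item in the second, $f(\lambda_n)\to+\infty$.
\end{enumerate}
\end{theorem}

At a nondegenerate valley point, the persistent errors of a balanced scheme cost no more than the oscillation of the method across the kink.

\begin{theorem}[Local rate]\label{th:rate}
Let $\lambda^*$ be a valley point, with $s$ and the active pieces of class $C^3$ near $z^*$. Suppose that the Hessian of $f|_M$ at $\lambda^*$ is at least $\vartheta I$, with $\vartheta>0$. Then every run of a balanced scheme with $\lambda_0$ near $\lambda^*$ and $\alpha_0$ small enough, depending on the initialization, converges to $\lambda^*$. If also $\alpha_n-\alpha_{n+1}\le\vartheta\alpha_n^2/4$ for large $n$, then
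\[
\norm{\lambda_n-\lambda^*}=O(\alpha_n).
\]
\end{theorem}

The steps $\alpha_n=4/(\vartheta(n+n_0))$ give the rate $O(1/n)$. Finally, $\G^{\fix}$ cannot be replaced by $\partial f$, or even by $\G^{\imp}$, in Theorem~\ref{th:main}(i).

\begin{proposition}\label{pr:trap}
There is a piecewise affine problem with $m=2$ and convex coercive $f$ on which a balanced scheme converges, for an open set of $\lambda_0$, to a point $\lambda^*$ with $0\notin\G^{\imp}(\lambda^*)$.
\end{proposition}

\section{Stochastic Warm-Started Implicit Differentiation}

Suppose now that at $(w_n,\lambda_n)$ we only observe random estimates. We use the SOBA iteration of \cite{DAVM}, written for a fixed-point equation:
\begin{equation}\label{eq:soba}
\begin{aligned}
w_{n+1}&=w_n+\beta_n(\hat\Phi_n-w_n),\\
v_{n+1}&=v_n+\beta_n(\hat A_n^\top v_n+\hat y_n-v_n),\\
\lambda_{n+1}&=\lambda_n-\alpha_n(\hat B_n^\top v_n+\hat e_n).
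\end{aligned}
\end{equation}
The initialization and the steps are deterministic.

\begin{assumption}\label{ass:noise}
Conditionally on the past, $\hat\Phi_n$ has mean $\Phi(w_n,\lambda_n)$, and the means of $[\hat A_n,\hat B_n]$ and $(\hat y_n,\hat e_n)$ lie in $D_\Phi(w_n,\lambda_n)$ and $D_E(w_n,\lambda_n)$. When $\lambda_n$ lies in a compact $K\subset O$, the conditional variance of $\hat\Phi_n$ is at most $C_K(1+\norm{w_n}^2)$. The other conditional variances are bounded by a locally bounded function of $(w_n,\lambda_n)$.
\end{assumption}

\begin{theorem}\label{th:stoch}
Let Assumption~\ref{ass:noise} hold. Let $\beta_n\in(0,1]$, $\sum\beta_n^2<\infty$ and $\sum\alpha_n=\infty$, and let $\alpha_n/\beta_n$ decrease to zero. Then the conclusions of Theorem~\ref{th:main}(i) and (ii) hold for \eqref{eq:soba}, almost surely on the event that $(\lambda_n)$ stays in a compact subset of $O$.
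\end{theorem}

The proof is in Appendix~\ref{app:stoch}.

\paragraph{Composite maps}
In \cite{GPS}, $\Phi(w,\lambda)=G(T(w,\lambda),\lambda)$, where $G$ is known and $T$ is sampled, so no unbiased estimate of $\Phi$ is available. Let $q_T,q_G>0$ bound the derivatives of $T,G$ in their first arguments, with $q_Tq_G<1$. Put $\varkappa=\sqrt{q_T/q_G}$ and replace $\Phi$ by
\[
(w,u,\lambda)\mapsto\big(G(\varkappa u,\lambda),\ \varkappa^{-1}T(w,\lambda)\big).
\]
This map satisfies Assumption~\ref{ass} with $q=\sqrt{q_Tq_G}$ and defines the same $f$. One sample of $T$ gives unbiased estimates of the map and of its derivative. Theorem~\ref{th:stoch} thus applies without growing minibatches, with $\G^{\fix}$ formed from the new map.

\section{Application to the Elastic Net}

For $H\succ0$ and $H'\succeq0$, consider
\[
w(\lambda)=\arg\min_w\ \tfrac12w^\top Hw-p^\top w+\lambda_1\norm w_1+\tfrac{\lambda_2}2\norm w^2,\qquad
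E(w)=\tfrac12w^\top H'w-p'^\top w.
\]
The pairs $(H,p)$ and $(H',p')$ are the second moments of the training and validation sets. In this section and in Appendix~\ref{app:enet}, $\lambda_1$ and $\lambda_2$ denote the coordinates of $\lambda$. Let $O=(0,\infty)\times(0,\bar\lambda)$ and $0<\eta\le1/(\norm H+\bar\lambda)$. With $\mathrm{ST}$ denoting soft-thresholding, take
\[
\Phi(w,\lambda)=\mathrm{ST}_{\eta\lambda_1}(Qw+\eta p),\qquad Q=(1-\eta\lambda_2)I-\eta H.
\]
Assumption~\ref{ass} holds. At a simple kink, exactly one feature enters or leaves the support.

\begin{theorem}\label{th: enet}\label{th:enet}
\begin{enumerate}[\rm(i)]
\item For Lebesgue almost every $(H,p,H',p')$ and every valley point $\lambda^*$, there is $k_0$ with the following property. If $k=1$ or $k\ge k_0$, and $t\ge1$, there is $r>0$ such that no run of the last-iterate scheme with regular steps eventually stays within distance $r$ of $\lambda^*$.
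\item For every $d\ge3$, there is a nonempty open set of data for which $f$ has a valley point satisfying the hypotheses of Theorem~\ref{th:rate}.
\end{enumerate}
\end{theorem}

The radius $r$ does not depend on the initialization or on the steps. On almost all data in (ii), the last-iterate scheme therefore misses a strict local minimizer that every balanced scheme finds at rate $O(1/n)$.

\section{Conclusions}

At a kink, warm start leaves errors in the hypergradient that do not vanish. Balanced weights make them cancel, and no other weights do so on all problems. Our rate is local, and we have not treated constraints on $\lambda$ or conjugate gradient solvers. Whether Theorem~\ref{th:enet}(i) also holds for $1<k<k_0$ remains open.

\appendix
\begin{center}\Large\bf Appendices\end{center}

Appendix~\ref{app:aux} contains auxiliary lemmas. Appendices~\ref{app:bal} and~\ref{app:counter} prove the deterministic results, Appendix~\ref{app:stoch} the stochastic one, and Appendix~\ref{app:enet} the result on the elastic net.

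\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lm:sard}]
By $C^1$ cell decomposition \cite{vdD}, partition $O$ into finitely many definable $C^1$ manifolds, on each of which $w$ is $C^1$ and the pieces active at $z(\lambda)$ do not change. Let $h$ be tangent to one of them at $\lambda$, and let $\dot w$ be the corresponding derivative of $w$. Differentiating $w=\Phi_i(w,\lambda)$ for each active piece gives $A\dot w+Bh=\dot w$ for all $[A,B]\in D_\Phi(z(\lambda))$. The nonempty closed set $\{X:Xh=\dot w\}$ is thus invariant under all the contractions $X\mapsto AX+B$, so it contains $D_w^{\fix}(\lambda)$. Hence, for every $g\in\G^{\fix}(\lambda)$, the number $g^\top h$ is the derivative of $f$ along the manifold in the direction $h$.

A critical point is therefore stationary for the restriction of $f$ to its manifold. These stationary points form a definable set. It is a finite union of connected $C^1$ cells, each inside one manifold, and $f$ is constant on each cell. This proves the first claim.

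For the second, at almost every $\tau$ both $\mu$ and $f\circ\mu$ are differentiable, and $\tau$ is a limit of other times at which $\mu$ lies in the same manifold. Computing both derivatives along those times gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:kink}]
Let $\chi=a^\top(I-A(0))^{-1}b$. Since $\norm{A(\sigma)}<1$,
\[
1-\sigma\chi=\det(I-A(\sigma))/\det(I-A(0))>0\qquad(0\le\sigma\le1).
\]
Let $w^0(\lambda)$ be the local $C^1$ fixed point of $\Phi_0(\cdot,\lambda)$, and put $\psi(\lambda)=s(w^0(\lambda),\lambda)$. Write $s$ for $s(z(\lambda))$. Subtracting the two fixed-point equations gives $w-w^0=s_+((I-A(0))^{-1}b+o(1))$ as $\lambda\to\lambda^*$. Hence $\psi=s-s_+(\chi+o(1))$, which proves (i).

Next, $v(\sigma)-v(0)=\sigma(b^\top v(\sigma))(I-A(0)^\top)^{-1}a$. It follows that
\[
b^\top v(\sigma)=\frac{b^\top v(0)}{1-\sigma\chi},\qquad
g(\sigma)=g(0)+\frac{\sigma}{1-\sigma\chi}\,(b^\top v(0))\,\nu.
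\]
So $g(\sigma)$ traces the segment from $g(0)$ to $g(1)$, and $b^\top v(0)>0$ at a valley point. On the two sides of $M$, the function $f$ agrees with $C^1$ functions whose gradients at $\lambda^*$ are $g(0)$ and $g(1)$. The segment is therefore $\partial f(\lambda^*)$.
\end{proof}

\begin{lemma}[Lower-level error]\label{lm:track}
As long as a run of \eqref{eq:scheme} stays in a compact $K\subset O$, the sequences $w_n,v_{n,j},g_n$ are bounded and
\[
\norm{w_n-w(\lambda_n)}\le C\Big(q^n+\sum_{i<n}q^{n-i}\alpha_i\Big),
\]
with constants independent of the steps. If the run stays in $K$ forever and the steps are regular, the upper limits of $\norm{v_{n,j}}$, $\norm{g_n}$ and $\norm{w_n-w(\lambda_n)}/\alpha_n$ have bounds that are also independent of the initialization.
\end{lemma}
\begin{proof}
We have $\norm{\Phi(w,\lambda)}\le q\norm w+C$ for $\lambda\in K$. This bounds $w_n$, and hence the derivatives. Then
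$\norm{v_{n,j+1}}\le(1-\beta_j(1-q))\norm{v_{n,j}}+\beta_j\norm{y_n}$
bounds $v_{n,j}$ and $g_n$. The initialization is forgotten geometrically in both recursions. Finally, if $L$ is a Lipschitz constant of $w$ on $K$,
\begin{equation}\label{eq:track}
\norm{w_n-w(\lambda_n)}\le q\big(\norm{w_{n-1}-w(\lambda_{n-1})}+L\alpha_{n-1}\norm{g_{n-1}}\big).
\end{equation}
Unrolling this inequality gives the first bound. Dividing it by $\alpha_n$ gives the last.
\end{proof}

\begin{lemma}[Frequent switching]\label{lm:switch}
Let the steps be regular. Suppose that $\psi_n\in\R$ and $\sigma_n\in\{0,1\}$ satisfy, for constants $C,\theta>0$ and $N_0$ and for all large $n$:
\begin{enumerate}[\rm(a)]
\item $|\psi_{n+1}-\psi_n|\le C\alpha_n$;
\item $\sigma_n=1$ if $\psi_n>C\alpha_n$, and $\sigma_n=0$ if $\psi_n<-C\alpha_n$;
\item if $\sigma_{n-N_0}=\dots=\sigma_n$, then $(2\sigma_n-1)(\psi_{n+1}-\psi_n)\le-\theta\alpha_n$.
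\end{enumerate}
Then there is $N=N(C,\theta,N_0)$ such that eventually $\sigma_n$ changes at least once every $N$ steps. Moreover $\psi_n=O(\alpha_n)$.
\end{lemma}
\begin{proof}
If $\sigma_n$ were eventually constant, (c) and $\sum\alpha_n=\infty$ would contradict (b). Choose $N$ with $\theta(N-N_0)>C(N_0+3)$. Suppose that $\sigma_{n-1}=0$ and $\sigma_n=\dots=\sigma_{n+N}=1$. Then (a)--(c) give, for large $n$,
\[
\psi_{n+N}\le\alpha_n\big(C(N_0+2)-\theta(N-N_0)+o(1)\big)<-C\alpha_{n+N},
\]
contrary to (b). Strings of zeros are handled symmetrically. At a switch, $\psi_n=O(\alpha_n)$ by (a) and (b). By (a), the same holds between switches.
\end{proof}

\begin{lemma}\label{lm:valley}
Fix a scheme and a valley point $\lambda^*$. There are $r_0$ and $N$ such that the conclusions of Lemma~\ref{lm:switch} hold for every run with regular steps that eventually stays within $r_0$ of $\lambda^*$. Here $\psi_n=\psi(\lambda_n)$, and $\Phi_{\sigma_n}$ is the piece differentiated at iteration $n$.
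\end{lemma}
\begin{proof}
Lemma~\ref{lm:track} gives (a), and $s(w_n,\lambda_n)=s(z(\lambda_n))+O(\alpha_n)$. With Lemma~\ref{lm:kink}(i), this gives (b). Suppose that the same piece $\sigma$ is used at iterations $n-N_0,\dots,n$. The adjoint steps are contractions, so for $N_0$ large and $r_0$ small, all the $v_{n,j}$ are as close to $v(\sigma)$ as we wish. Then $g_n$ is close to $g(\sigma)$ and $\nabla\psi$ is close to $\nu$. Since $\nu^\top g(0)<0<\nu^\top g(1)$, (c) follows. All constants are independent of the run.
\end{proof}

\section{Balanced Schemes}\label{app:bal}

Fix a compact $K\subset O$ and $R>0$. An \emph{$\varepsilon$-path} is a sequence $(v_i,\mu_i)$ with $\norm{v_i}\le R$ and $\mu_i\in K$ such that
\begin{equation}\label{eq:path}
v_{i+1}=v_i+\beta_i(A_i^\top v_i+y_i-v_i),\qquad
\mu_{i+1}=\mu_i-\gamma_i\beta_i(B_i^\top v_i+e_i).
\end{equation}
We require that $\beta_i\in(0,1]$, that $\varepsilon\ge\gamma_0\ge\gamma_1\ge\dots>0$, and that $(z(\mu_i),A_i,B_i,y_i,e_i)$ is within $\varepsilon$ of the graph of $D_\Phi\times D_E$. We view $\mu$ as a piecewise affine curve in which step $i$ lasts a time $\gamma_i\beta_i$. For small $\varepsilon$ its speed is bounded in terms of $K$ and $R$. Summation by parts gives, over any range of consecutive indices and for any sequence $x_i$,
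\begin{equation}\label{eq:abel}
\Big\lVert\sum_i\gamma_i(x_{i+1}-x_i)\Big\rVert\le2\varepsilon\max_i\norm{x_i}.
\end{equation}

\begin{lemma}\label{lm:climb}
Let $\mu^l$ be $\varepsilon_l$-paths of duration at least $T>0$, with $\varepsilon_l\to0$. Suppose that $\mu^l(0)\to\lambda^*$ and $\liminf_l f(\mu^l(T))\ge f(\lambda^*)$. Then $\lambda^*$ is critical. If it is a simple kink, it is Clarke critical.
\end{lemma}
\begin{proof}
Pass to a subsequence converging uniformly on $[0,T]$ to a Lipschitz curve $\mu$. Below, $o(1)$ refers to $l\to\infty$.

\emph{Step 1: reversing time.} Fix $\tau<T$ and put $\lambda=\mu(\tau)$. Consider the steps taken during $[\tau,\tau+\delta]$. The graphs of $D_\Phi$ and $D_E$ are closed, so the data of these steps are within $\varrho=\varrho(\delta)+o(1)$ of some
\[
[\tilde A_i,\tilde B_i]\in D_\Phi(z(\lambda)),\qquad(\tilde y_i,\tilde e_i)\in D_E(z(\lambda)),
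\]
where $\varrho(\delta)\to0$ as $\delta\to0$. Start from any element of $D_w^{\fix}(\lambda)$ at the end of the interval, and define backwards
\[
X_i=(1-\beta_i)X_{i+1}+\beta_i(\tilde A_iX_{i+1}+\tilde B_i).
\]
Every $X_i$ lies in $\co D_w^{\fix}(\lambda)$. Multiplying the recursion for $v_{i+1}$ by $X_{i+1}^\top$ gives
\[
X_{i+1}^\top v_{i+1}=(X_i-\beta_i\tilde B_i)^\top v_i+\beta_iX_{i+1}^\top\tilde y_i+\beta_iO(\varrho),
\]
and therefore
\[
\beta_i(B_i^\top v_i+e_i)=\beta_i\underbrace{(X_{i+1}^\top\tilde y_i+\tilde e_i)}_{\in\,\G^{\fix}(\lambda)}+X_i^\top v_i-X_{i+1}^\top v_{i+1}+\beta_iO(\varrho).
\]
Multiply by $\gamma_i$, sum, use \eqref{eq:abel}, and let $l\to\infty$. We find that $(\mu(\tau)-\mu(\tau+\delta))/\delta$ is within $O(\varrho(\delta))$ of the compact convex set $\G^{\fix}(\lambda)$. Thus $-\mu'\in\G^{\fix}(\mu)$ almost everywhere.

By Lemma~\ref{lm:sard}, $f(\mu(T))=f(\lambda^*)-\int_0^T\norm{\mu'}^2$. The hypothesis forces $\mu\equiv\lambda^*$, and so $0\in\G^{\fix}(\lambda^*)$.

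\emph{Step 2: simple kinks.} Since $\mu\equiv\lambda^*$, the data are uniformly within $o(1)$ of $[A(\sigma_i),B(\sigma_i)]$ and $(y,e)$, for some $\sigma_i\in[0,1]$. Put $u_i=\sigma_ib^\top v_i$. Let $\langle\cdot\rangle$ denote the limit of the average over $[0,T]$ with weights $\gamma_i\beta_i$, along a subsequence on which the first and second moments of $(v_i,u_i)$ converge. Put $\bar v=\langle v\rangle$ and $\bar u=\langle u\rangle$. By \eqref{eq:path}, \eqref{eq:abel} and $\mu(T)=\mu(0)$,
\begin{equation}\label{eq:means}
\bar v=A(0)^\top\bar v+a\bar u+y,\qquad 0=B(0)^\top\bar v+c\bar u+e.
\end{equation}
Let $\mathcal Q(v,u)=u(b^\top v-u)$. Then $\mathcal Q(v,u)\ge0$ exactly when $u=\sigma b^\top v$ for some $\sigma\in[0,1]$. It suffices to prove $\mathcal Q(\bar v,\bar u)\ge0$. Indeed, \eqref{eq:means} then says that $\bar v=v(\sigma)$ and $g(\sigma)=0$, and Lemma~\ref{lm:kink}(ii) applies.

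The S-lemma \cite{PT} states the following for quadratic forms $\mathcal P,\mathcal Q$. If $\mathcal Q$ is positive somewhere and $\mathcal P\ge0$ on $\{\mathcal Q\ge0\}$, then $\mathcal P\ge\theta\mathcal Q$ for some $\theta\ge0$. Since $\norm{A(\sigma)}\le q$, it applies to $\mathcal P=q^2\norm v^2-\norm{A(0)^\top v+au}^2$. As $q<1$ and $\mathcal Q\le\norm b^2\norm v^2/4$, we may increase $\theta$ and obtain
\begin{equation}\label{eq:S}
\norm{A(0)^\top v+au}^2-\norm v^2\le-\theta\mathcal Q(v,u)\quad\text{for all }(v,u),\text{ with }\theta>0.
\end{equation}
By convexity of the squared norm, \eqref{eq:means} and \eqref{eq:S},
\[
\norm{v_{i+1}-\bar v}^2-\norm{v_i-\bar v}^2\le\beta_i\big(-\theta\mathcal Q(v_i-\bar v,u_i-\bar u)+o(1)\big).
\]
Now \eqref{eq:abel} gives $\langle\mathcal Q(v-\bar v,u-\bar u)\rangle\le0$. Since $\mathcal Q(v_i,u_i)\ge0$ for every $i$,
\[
\mathcal Q(\bar v,\bar u)=\langle\mathcal Q(v,u)\rangle-\langle\mathcal Q(v-\bar v,u-\bar u)\rangle\ge0.\qedhere
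\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Number the adjoint steps consecutively by $i=nk+j$. Give step $i$ the relaxation $\beta_j$, the derivatives of iteration $n$, and $\gamma_i=\alpha_n/\bar\beta$. Define $\mu_i$ by \eqref{eq:path}, with $\mu_0=\lambda_0$. Because the scheme is balanced, $\mu_{nk}=\lambda_n$.

Suppose that the run stays in a compact set, and let $K$ be a compact neighborhood of that set. By Lemma~\ref{lm:track}, the part of the run after iteration $n$ is an $\varepsilon_n$-path, where $\varepsilon_n\to0$ and $\varepsilon_n=O(q^n+\alpha_0)$.

(i), (ii): Suppose that $f(\lambda_n)$ does not converge. By Lemma~\ref{lm:sard}, choose $\ell_1<\ell_2$ strictly between its lower and upper limits, with $\ell_1$ not a critical value. Arbitrarily late, the curve $\mu$ has segments that start at level $\ell_1$ and stay at or above it until they reach $\ell_2$. Their durations are bounded below, since the speed is bounded. By Lemma~\ref{lm:climb}, a limit of their starting points is critical, a contradiction. So $f(\lambda_n)$ converges. Lemma~\ref{lm:climb}, with $T=1$, now applies at every accumulation point.

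(iii): Otherwise there are runs with $\alpha_0\to0$ that all leave $U$. The bounds above hold uniformly up to the exit, and $f=\ell$ on the boundary of $U$. Choose a noncritical value $\ell_1\in(f(\lambda_0),\ell)$. Each run has a segment as above from $\ell_1$ to $\ell$. It begins after a time bounded below, hence after a number of iterations that tends to infinity. These segments are $\varepsilon$-paths with $\varepsilon\to0$, and Lemma~\ref{lm:climb} again gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The point $\lambda^*$ is a strict local minimizer. It is also the only critical point nearby: $\nabla f\ne0$ off $M$, and critical points on $M$ are stationary for $f|_M$ by the argument in Lemma~\ref{lm:sard}. Convergence follows from Theorem~\ref{th:main}(i) and (iii), with $\ell$ slightly above $f(\lambda^*)$.

Under the extra condition the steps are regular. Let $\bar\lambda_n$ be the projection of $\lambda_n$ onto $M$. Lemmas~\ref{lm:track} and~\ref{lm:valley} give
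$(w_n,\lambda_n)=z(\bar\lambda_n)+O(\alpha_n)$.
Let $\Xi$ be the $C^2$ map that projects onto $M$, subtracts $\lambda^*$, and projects orthogonally onto $\nu^\perp$. The rows of $J_n=\Xi'(\bar\lambda_n)$ are tangent to $M$ at $\bar\lambda_n$. Let $W_n$ be the derivative of $w|_M$ at $\bar\lambda_n$, applied to the columns of $J_n^\top$. By \eqref{eq:tangent} and the choice of weights,
\[
\Xi(\lambda_{n+1})=\Xi(\lambda_n)-\alpha_nV(\Xi(\lambda_n))+\alpha_n\bar\beta^{-1}W_n^\top(v_{n+1,0}-v_{n,0})+O(\alpha_n^2).
\]
Here $V$ is the gradient field of $f|_M$ in the chart $\Xi|_M$. It is $C^1$, with $V(0)=0$ and $V'(0)\succeq\vartheta I$.

Put $x_n=\Xi(\lambda_n)-\alpha_n\bar\beta^{-1}W_n^\top v_{n,0}$. Since $W_{n+1}-W_n=O(\alpha_n)$ and $\alpha_n-\alpha_{n+1}=O(\alpha_n^2)$, we obtain $x_{n+1}=x_n-\alpha_nV(x_n)+O(\alpha_n^2)$. For large $n$, this gives
\[
\frac{\norm{x_{n+1}}}{\alpha_{n+1}}\le\Big(1-\frac{3\vartheta\alpha_n}4\Big)\Big(1+\frac{\vartheta\alpha_n}3\Big)\frac{\norm{x_n}}{\alpha_n}+O(\alpha_n).
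\]
Hence $x_n=O(\alpha_n)$, and so $\lambda_n-\lambda^*=O(\alpha_n)$.
\end{proof}

\section{Counterexamples}\label{app:counter}

In this appendix we write $\lambda=(\xi,\zeta)$.

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Define
\[
\pi_j(x)=\prod_{i<j}(1-\beta_i+\beta_ix),\qquad P=\sum_{j<k}\beta_j\pi_j,\qquad \Omega=\frac1P\sum_{j\le k}\omega_j\pi_j.
\]
We have $P>0$ on $[0,1]$. The polynomial $\pi_j$ has degree $j$, so the rational function $\Omega$ is constant only for a balanced scheme. Choose $\rho\in(0,q]$ with $\Omega(\rho)\ne\Omega(0)$, and let $\varsigma$ be the sign of $\Omega(\rho)-\Omega(0)$. With $\rho'=\rho/(2(1-\rho))$, take
\[
\Phi(w,\lambda)=\xi+\rho(w-\xi+\zeta)_+,\qquad E(w,\lambda)=w-\xi-\rho'\zeta+\varphi(\xi).
\]
For (i) let $\varphi(\xi)=\xi^2/2$. For (ii) let $\varphi(\xi)=\delta\sqrt{1+\xi^2}$, with $\delta\in(0,1]$ chosen below. Then
\[
w(\lambda)=\xi+2\rho'\zeta_+,\qquad f(\lambda)=\varphi(\xi)+\rho'|\zeta|.
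\]
Every element of $D_w^{\fix}$ has first entry $1$, so every element of $\G^{\fix}$ has first entry $\varphi'(\xi)$. The origin is thus the only critical point.

Let $\sigma_n\in\{0,1\}$ be the piece used at iteration $n$. Then $A_n=\rho\sigma_n$, $B_n=(1-\rho\sigma_n,\rho\sigma_n)$ and $y_n=1$. The adjoint iterates are bounded. The residuals $r_{n,j}=1-(1-A_n)v_{n,j}$ satisfy $r_{n,j}=\pi_j(A_n)r_{n,0}$. Writing $u_n=v_{n,0}$, we get $u_{n+1}-u_n=P(A_n)r_{n,0}$ and
\[
\xi_{n+1}=\xi_n+\alpha_n(x_n-\varphi'(\xi_n)),\qquad x_n:=\sum_j\omega_jr_{n,j}=\Omega(\rho\sigma_n)(u_{n+1}-u_n).
\]
In particular $\xi_n$ is bounded in case (i), and $g_n$ is bounded in both cases.

We apply Lemma~\ref{lm:switch} with $\psi_n=\zeta_n$. Condition (a) holds because $g_n$ is bounded, and (b) follows from \eqref{eq:track}. Condition (c) holds because, while $\sigma_n$ is constant, the second entry of $g_n$ tends geometrically to $(2\sigma_n-1)\rho'$. So $\zeta_n\to0$, and eventually $\sigma_n$ changes at least once every $N$ steps. The number $N$ is independent of the run and of $\delta$.

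When $\sigma_n=0$ we have $u_{n+1}-u_n=P(0)(1-u_n)$. Therefore
\begin{equation}\label{eq:ratchet}
x_n=\Omega(\rho)(u_{n+1}-u_n)+(\Omega(\rho)-\Omega(0))P(0)\,(1-\sigma_n)(u_n-1).
\end{equation}
Each iteration moves $u_n$ a fraction $1-\pi_k(\rho\sigma_n)\in(0,1]$ of the way to $1+2\rho'\sigma_n$. Hence, up to a geometrically decaying error, $u_n\ge1$ for all $n$, and $u_n-1\ge2\rho'(1-\pi_k(\rho))$ whenever $\sigma_{n-1}=1$. The first term in \eqref{eq:ratchet} telescopes. The second has sign $\varsigma$, up to that error, and is bounded away from zero at each switch from $1$ to $0$. So there are $\theta>0$ and $N'$, independent of the run and of $\delta$, such that
\[
\varsigma\sum_{i=n}^{n+N'-1}x_i\ge\theta N'\quad\text{for all large }n.
\]
Since the steps are regular,
\[
\varsigma(\xi_{n+N'}-\xi_n)\ge N'\alpha_n\big(\theta-\varsigma\varphi'(\xi_n)+o(1)\big).
\]
In case (i), this gives $\liminf\varsigma\xi_n\ge\theta$. In case (ii), choose $\delta<\theta$ to get $\varsigma\xi_n\to\infty$.
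\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:trap}]
Let $\epsilon>0$ be a small absolute constant. For $w=(w^1,w^2,w^3)$, take
\[
\Phi=\big((\xi-\zeta)_+,\ w^1/2,\ w^2/2\big),\qquad
E=4\big(\zeta+\epsilon(w^1-4w^3)\big)_+-\zeta+\tfrac\epsilon2|\xi-1|.
\]
Then $f=4\zeta_+-\zeta+\frac\epsilon2|\xi-1|$. In every element of $D_w^{\imp}$, the first row is four times the third. So every element of $\G^{\imp}(0)$ has first entry $-\epsilon/2$.

Use the balanced scheme with $t=3$, $k=1$ and $\beta_0=1$, for which $w_n=w(\lambda_n)$. Take any steps with $\alpha_n\le(1+\epsilon)\alpha_{n+1}$. Start from $v=0$, $0<\zeta_0<\alpha_0$ and $\xi_0<-2\alpha_0$. We show that $\lambda_n\to0$.

Let $\sigma_n$ and $\tau_n$ be the indicators of $\zeta_n>0$ and $\xi_n>\zeta_n$, with ties resolved arbitrarily. Put $\sigma_n=0$ for $n<0$. The first adjoint coordinate at the start of iteration $n$ is $u_n=4\epsilon(\sigma_{n-1}-\sigma_{n-3})$. While $\xi_n<1$,
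\[
\xi_{n+1}=\xi_n+\alpha_n(\epsilon/2-\tau_nu_n),\qquad \zeta_{n+1}=\zeta_n+\alpha_n(1-4\sigma_n+\tau_nu_n).
\]
By induction, $Z_n=\zeta_n/\alpha_n$ stays within $O(\epsilon)$ of $[-3,1]$. If $\sigma_n=1$, then $Z_{n+1},Z_{n+2},Z_{n+3}$ are within $O(\epsilon)$ of $[-3,-2]$, $[-2,-1]$, $[-1,0]$ respectively. The next index $n'$ with $\sigma_{n'}=1$ thus satisfies $3\le n'-n\le5$. Among $u_{n+1},\dots,u_{n'}$, only $u_{n+1}=4\epsilon$ and $u_{n+3}=-4\epsilon$ are nonzero. Hence
\[
\xi_{n'+1}-\xi_{n+1}\le\epsilon\alpha_{n+1}(5/2-4\tau_{n+1}+4\tau_{n+3}).
\]
We claim that $\xi_{n+1}\le-\frac54\alpha_{n+1}$ whenever $\sigma_n=1$. This holds for $n=0$. Assume it for $n$. If $\xi_{n+1}<-\frac74\alpha_{n+1}$, it follows for $n'$ because $\epsilon$ is small and the steps do not increase. Otherwise $\tau_{n+1}=1$ and $\tau_{n+3}=0$, so $\xi_{n'+1}<\xi_{n+1}$, and it follows again. In particular $\xi_n<0$ for all $n$.

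If $\xi_n<-4\alpha_n$, then $\tau_n=0$ and $\xi_{n+1}=\xi_n+\epsilon\alpha_n/2$. Otherwise $\xi_{n+1}\ge-5\alpha_n$. The second case occurs infinitely often, since $\sum\alpha_n=\infty$. Thus $\xi_n\to0$. Also $\zeta_n=O(\alpha_n)\to0$.
\end{proof}

\section{Stochastic Implicit Differentiation}\label{app:stoch}

\begin{proof}[Proof of Theorem~\ref{th:stoch}]
Let $U_n,U_n',U_n''$ be the three expressions in parentheses in \eqref{eq:soba}, minus their conditional means. By a countable exhaustion of $O$, it suffices to stop the process when $\lambda_n$ leaves a fixed compact set, and to argue on the event that it never stops. Before stopping,
\[
\EE[\norm{w_{n+1}}^2\mid\text{past}]\le(1-(1-q)\beta_n+C\beta_n^2)\norm{w_n}^2+C\beta_n.
\]
The second moments of $w_n$, restricted to the event of not having stopped, are therefore bounded. The stopped martingale $\sum\beta_nU_n$ is bounded in $L^2$ and converges almost surely. Put $\tilde w_n=w_n+\sum_{i\ge n}\beta_iU_i$. Then $\tilde w_n-w_n\to0$, and
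\[
\tilde w_{n+1}=\tilde w_n+\beta_n(\Phi(\tilde w_n,\lambda_n)-\tilde w_n+o(1)).
\]
So $w_n$ is almost surely bounded.

We may now also stop when $\norm{w_n}$ exceeds a fixed integer. The conditional variances of $U_n'$ and $U_n''$ are then at most $C(1+\norm{v_n}^2)$. The same argument shows that $\sum\beta_nU_n'$ and $\sum\alpha_nU_n''$ converge, and that $v_n$ is bounded. Put
\[
\tilde v_n=v_n+\sum_{i\ge n}\beta_iU_i',\qquad\mu_n=\lambda_n-\sum_{i\ge n}\alpha_iU_i''.
\]
These sequences satisfy \eqref{eq:path} with $\gamma_n=\alpha_n/\beta_n$. The data are the conditional means of the derivative estimates, with $o(1)$ errors absorbed in $y_n$ and $e_n$. Since $\mu_{n+1}-\mu_n=o(\beta_n)$ and $\mu_n-\lambda_n\to0$,
\[
\norm{\tilde w_{n+1}-w(\mu_{n+1})}\le(1-(1-q)\beta_n)\norm{\tilde w_n-w(\mu_n)}+o(\beta_n).
\]
As $\sum\beta_n=\infty$, it follows that $w_n-w(\mu_n)\to0$. The tails of $(\tilde v_n,\mu_n)$ are thus $\varepsilon$-paths with $\varepsilon\to0$. The proof of Theorem~\ref{th:main}(i) and (ii) uses nothing else.
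\end{proof}

\section{The Elastic Net}\label{app:enet}

At a simple kink, let $F$ be the support of $w(\lambda^*)$, let $j$ be the coordinate at the threshold, and put $S=F\cup\{j\}$. Let $\varsigma$ be the vector of signs of $Qw+\eta p$ on $S$. With $\Pi_F,\Pi_S$ the coordinate projections and $\mathbf e_j$ the basis vector,
\[
A(0)=\Pi_FQ,\qquad A(1)=\Pi_SQ,\qquad b=\varsigma_j\mathbf e_j,\qquad a=\varsigma_jQ\mathbf e_j,\qquad 0\preceq Q\prec I.
\]
At a valley point $F\ne\emptyset$, since otherwise $g(0)=0$. Let $h\ne0$ be tangent to the kink, and let $\dot w$ be the corresponding derivative of $w$. It is supported on $F$.

\begin{lemma}\label{lm:generic}
For almost all data, the following holds at every valley point. The smallest eigenvalue of $H_{SS}$ is simple, and if $u^S$ is a unit eigenvector for it, then
\[
u^S_j\neq0,\qquad (u^S)^\top\dot w_S\ne0,\qquad H_{jF}\dot w_F\ne0.
\]
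\end{lemma}
\begin{proof}
For almost every $H$, no entry vanishes, and every principal submatrix has simple eigenvalues and eigenvectors with no zero entry. Fix such an $H$ and any $H'$. There are finitely many choices of $F,j,\varsigma$. It suffices to fix one, together with a nonzero $u\in\R^F$, and to show that for almost every $(p,p')$ we have $u^\top\dot w_F\ne0$ at all valley points of this type.

Put $R=(H_{FF}+\lambda_2I)^{-1}$ and
\[
w_F(\lambda)=R(p_F-\lambda_1\varsigma_F),\qquad\phi(\lambda)=\lambda_1+\varsigma_jH_{jF}w_F(\lambda).
\]
The kink lies in $\{\phi=\varsigma_jp_j\}$. We have $\nu=-\eta\nabla\phi$ and $\dot w_F=-R(h_1\varsigma_F+h_2w_F)$. If $u^\top\dot w_F=0$, then the Jacobian determinant $\Delta$ of $(\phi,u^\top w_F)$ vanishes. This determinant is a rational function of $\lambda$ that does not involve $p_j$, and
\[
\Delta(0,\lambda_2)=-\big[(1-\varsigma_jH_{jF}R\varsigma_F)u^\top+\varsigma_j(u^\top R\varsigma_F)H_{jF}\big]R^2p_F.
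\]
The bracket tends to $u^\top$ as $\lambda_2\to\infty$. So for almost every $p_F$, the function $\Delta$ is not identically zero. Its zero set is then semialgebraic of dimension at most one. For all but finitely many $p_j$, it meets $\{\phi=\varsigma_jp_j\}$ in finitely many points.

At any simple kink among these points, $\dot w\ne0$. Indeed, if $\dot w=0$, then $h^\top\nabla\phi=0$ gives $h_1=0$, and $h_2w_F=0$ gives $h=0$. A valley point must satisfy $(H'w-p')^\top\dot w=0$, which confines $p'$ to a hyperplane. Only finitely many hyperplanes arise, and Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:enet}]
(i): Take data as in Lemma~\ref{lm:generic}. Suppose that a run eventually stays within $r\le r_0$ of $\lambda^*$. By Lemma~\ref{lm:valley}, after discarding finitely many iterations, $\sigma_n$ changes at least once every $N$ steps. The number $N$ is independent of $r$ and of the run.

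Freeze the coefficients at $\lambda^*$ and keep the sequence $\sigma_n$. That is, put $\bar v_0=v(0)$ and
\[
\bar v_{n+1}=v(\sigma_n)+(A(\sigma_n)^\top)^k(\bar v_n-v(\sigma_n)),\qquad\bar g_n=e+B(\sigma_n)^\top\bar v_{n+1}.
\]
By contraction and Lemma~\ref{lm:track}, $\limsup\norm{g_n-\bar g_n}\le Cr$, with $C$ independent of the run. Let $N_n$ be the number of switches from $1$ to $0$ up to iteration $n$, so that $N_n\ge n/(2N)-2$. We will find a sign and $\theta>0$, both independent of the sequence $(\sigma_n)$, such that
\begin{equation}\label{eq:drift}
\pm\sum_{i\le n}h^\top\bar g_i\ge\theta N_n-O(1).
\end{equation}
For small $r$, the partial sums of $\pm h^\top g_i$ are then at least $\theta n/(4N)-O(1)$. The steps are nonincreasing and not summable, so summation by parts gives $\pm\sum\alpha_ih^\top g_i=\infty$. This contradicts the boundedness of the run.

\emph{Large $k$.} Put $d_n=\bar v_{n+1}-v(\sigma_n)$. Since $h^\top g(\sigma)=0$ and $B(\sigma)h=(I-A(\sigma))\dot w$,
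\[
h^\top\bar g_n=\dot w^\top(I-A(\sigma_n)^\top)d_n,\qquad
d_n=(A(\sigma_n)^\top)^k\big(d_{n-1}+v(\sigma_{n-1})-v(\sigma_n)\big).
\]
Let $\rho=\norm{Q_{SS}}$. By Lemma~\ref{lm:generic}, $\rho\in(0,1)$ is a simple eigenvalue of $Q_{SS}\succeq0$, with eigenvector $u^S$. Moreover $\norm{Q_{FF}}<\rho$, because $u^S_j\ne0$. We have $\norm{A(\sigma_n)^k}\le\rho^{k-1}$. Hence, for large $k$,
\[
\sum_{i\le n}\norm{d_i}\le C\rho^k(N_n+1),
\]
with $C$ independent of $k$. Also
\[
(I-A(1)^\top)(v(0)-v(1))=-(b^\top v(0))a,\qquad(I-A(0)^\top)(v(1)-v(0))=(b^\top v(1))a.
\]
The two kinds of switch alternate. The terms involving $d_{i-1}$ carry a further factor $O(\rho^k)$. Therefore
\begin{gather*}
\sum_{i\le n}h^\top\bar g_i=N_n\big(I_k+O(\rho^{2k})\big)+O(1),\\
I_k=(b^\top v(1))\,a^\top A(0)^k\dot w-(b^\top v(0))\,a^\top A(1)^k\dot w.
\end{gather*}
As $k\to\infty$,
\begin{align*}
a^\top A(0)^k\dot w&=\varsigma_jQ_{jF}Q_{FF}^k\dot w_F=o(\rho^k),\\
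a^\top A(1)^k\dot w&=\varsigma_j(Q_{SS}^{k+1}\dot w_S)_j=\varsigma_j\rho^{k+1}u^S_j\,(u^S)^\top\dot w_S+o(\rho^k).
\end{align*}
Since $b^\top v(0)>0$, the ratio $I_k/\rho^k$ has a nonzero limit. This proves \eqref{eq:drift} for $k\ge k_0$.

\emph{The case $k=1$.} Put $x_n=b^\top\bar v_n$. The residual of $\bar v_{n+1}$ is $A(\sigma_n)^\top(\bar v_{n+1}-\bar v_n)$, and $A(\sigma_n)^\top=A(1)^\top-(1-\sigma_n)ab^\top$. By \eqref{eq:tangent} and telescoping,
\[
\sum_{i\le n}h^\top\bar g_i=O(1)-(a^\top\dot w)\sum_{i\le n}(1-\sigma_i)(x_i-x_{i+1}).
\]
Here $a^\top\dot w=-\eta\varsigma_jH_{jF}\dot w_F\ne0$. Unrolling $\bar v_{n+1}=A(0)^\top\bar v_n+y+a\sigma_nx_n$ gives
\[
x_n=x_0+\sum_{i<n}\kappa_{n-1-i}\,\sigma_ix_i,\qquad\kappa_0=Q_{jj},\qquad\kappa_l=Q_{jF}Q_{FF}^{l-1}Q_{Fj}\quad(l\ge1).
\]
Since $0\preceq Q\preceq I$, we have $\kappa_1\ge\kappa_2\ge\dots\ge0$ and $\kappa_0\ge(Q^2)_{jj}\ge\kappa_0^2+\kappa_1$. As $\kappa_1>0$, it follows that $\kappa_0>\kappa_1$. By induction, $x_n\ge x_0=b^\top v(0)>0$. Whenever $\sigma_n=0$ and $n\ge1$,
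\[
x_n-x_{n+1}=\sum_{i<n}(\kappa_{n-1-i}-\kappa_{n-i})\sigma_ix_i\ge(\kappa_0-\kappa_1)x_0\,\sigma_{n-1}.
\]
This proves \eqref{eq:drift} with $\theta=|a^\top\dot w|(\kappa_0-\kappa_1)x_0$.

(ii): Fix any $\lambda^*\in O$ and take $H=H'=I$. Padding all vectors with zeros, set
\[
w^*=(1,2,0),\qquad p=(1+\lambda_2^*)w^*+\lambda_1^*(1,1,1),\qquad p'=(3,1,-2).
\]
Then $w(\lambda^*)=w^*$, and the third feature enters along the line $\lambda_1=\lambda_1^*$, with $\nu=(-\eta,0)$. Since $\nabla E(w^*)=(-2,1,2)$, the one-sided gradients are $g(0)=-g(1)=(1,0)/(1+\lambda_2^*)$. So $\lambda^*$ is a valley point. Along the kink,
\[
f=\frac52\Big(\frac{1+\lambda_2^*}{1+\lambda_2}-1\Big)^2+\text{const},
\]
which has a positive second derivative at $\lambda_2^*$. By the implicit function theorem, a point with all these properties persists under small changes of the data.
\end{proof}

\end{document}
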